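# Free Material Optimization for Plates and Shells: a Short Proof of Duality in the Single Load Case

Claude

*Autonomous unpublished manuscript*

**Abstract**

Gaile showed that the single load Free Material Optimization problem for a Naghdi shell is equivalent to the Lagrange dual of an infinite-dimensional semidefinite program, in the sense that their saddle-points correspond. We give a short, elementary proof. The multipliers of the volume and box constraints are written down explicitly from the largest eigenvalue of a strain matrix, and one chain of inequalities then gives the saddle-point property. Positive lower trace bounds and variable thickness are included. We assume that the volume bound exceeds the amount of material forced by the lower trace bound, and we show that this assumption cannot be dropped.

**Keywords:** Free Material Optimization, Shells, Lagrange Duality, Semidefinite Programming, Bathtub Principle.

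## 1 Introduction

Free Material Optimization looks for the stiffest structure when the whole elasticity tensor may be chosen at every point and its trace measures the cost. Bendsøe et al. [3] determined the optimal local material for solids, and Bendsøe and Díaz [2] treated Mindlin plates. A semidefinite formulation for multiple loads is given in [1]. Werner [14] developed the existence and duality theory for solids with pointwise trace bounds. Without such bounds one is led to measure-valued designs; see [5].

The problem for Naghdi shells was studied by Gaile [9]; see also [10]. The main result, [9, Theorem 2], identifies it with the Lagrange dual of a convex semidefinite program. The difficult part is to extend a given saddle-point by integrable multipliers for the trace constraints. The proof in [9] follows [14]. It characterizes saddle-points by Gâteaux derivatives and uses a supporting hyperplane to extend the local maximum principle of Céa and Malanowski [6] to matrices. It then distinguishes cases according to the trace and the kernel of the optimal tensor.

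In this article we prove the theorem without analysing the optimal tensor. From the displacement alone we construct the multipliers and one comparison material, and we use optimality once, against this material. The argument needs no derivatives, no compactness, and no separation, duality or minimax theorem.

The ingredients are classical. Aligning the material with the strain goes back to [2, 3], and the largest eigenvalue of a sum of strain dyads appears in the multiple load setting of [1]. Filling the superlevel sets of a function is the bathtub principle [11, Theorem 1.14], whose dual form is familiar from conditional value-at-risk [13]. The closest recent argument known to us is that of Evgrafov [8, Lemma 3.1 and Proposition 3.2] for scalar bond conductivities with lower bound zero. It obtains this dual form from Slater's condition and strong Lagrangian duality, and then equates optimal values by a minimax theorem. Our contribution is to show that a direct construction gives the full correspondence of saddle-points for the matrix problem.

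Sections 2 and 3 fix the notation. For completeness Section 3 also reproves the existence result of [9] under the usual ellipticity hypothesis, although the duality proof does not use it. The whole duality proof is contained in Section 4 and Appendix A. Section 5 treats the discrete problem and the assumption on the volume.

**Table of frequently used symbols**

| Symbol | Description | Defined in |
|---|---|---|
| $v=(u,\theta)$ | displacement | Sect. 2 |
| $\ell$ | work of the loads | (2) |
| $M$, $G(v)$ | material matrix, strain matrix | (4) |
| $\tilde{\mathcal C}$, $\mathcal C$ | semidefinite materials, admissible materials | (5) |
| $J$ | negative potential energy | (7) |
| $y=(\alpha,\beta_u,\beta_l)\in\mathcal L$ | multipliers of the trace constraints | Sect. 4 |
| $P$, $L$ | primal objective, Lagrange function | (12), (13) |
| $E_n$, $\langle A,B\rangle=\operatorname{tr}(AB)$ | unit matrix, inner product of symmetric matrices | |

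## 2 The Shell Model

We use Naghdi's model [12] in the notation of [9]. The midsurface $\omega$ has a regular $W^{2,\infty}$ parametrization, a Lipschitz boundary and area $0<|\omega|<\infty$. The thickness $t$ is a positive constant or, more generally, a measurable function lying between two positive constants.

A displacement $v=(u,\theta)\in[H^1(\omega)]^3\times[H^1(\omega)]^2$ consists of a translation and a rotation. The admissible displacements form the closed subspace $\mathcal U$ in which all components, or a prescribed selection of them, vanish on a part $\partial\omega_0$ of the boundary. The membrane, bending and shear strains are

$$
\begin{aligned}
\gamma_{\alpha\beta}&=\tfrac12(u_{\alpha|\beta}+u_{\beta|\alpha})-b_{\alpha\beta}u_3,\\
\chi_{\alpha\beta}&=\tfrac12(\theta_{\alpha|\beta}+\theta_{\beta|\alpha}-b^\mu_\beta u_{\mu|\alpha}-b^\mu_\alpha u_{\mu|\beta})+c_{\alpha\beta}u_3,\\
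\zeta_\alpha&=\tfrac12(\theta_\alpha+u_{3,\alpha}+b^\mu_\alpha u_\mu).
\end{aligned}\tag{1}
$$

Here the bar denotes covariant differentiation, and $b$ and $c$ are the second and third fundamental forms. We write $\gamma=(\gamma_{11},\gamma_{22},\sqrt2\gamma_{12})^\top$, likewise for $\chi$, and $\zeta=(\zeta_1,\zeta_2)^\top$.

For square integrable loads $f$ on $\omega$ and $g,h$ on the remaining boundary part $\partial\omega_1$, put

$$
\ell(v)=\int_\omega tf\cdot u\,dS+\int_{\partial\omega_1}(g\cdot u+h\cdot\theta)\,dl .\tag{2}
$$

Symmetric elasticity matrices $C(x)\in\mathbb R^{3\times3}$ and $D(x)\in\mathbb R^{2\times2}$ give the potential energy

$$
\Pi(v)=\frac12\int_\omega\Big(t\gamma^\top C\gamma+\frac{t^3}{12}\chi^\top C\chi+t\zeta^\top D\zeta\Big)dS-\ell(v).\tag{3}
$$

The strains are bounded linear maps from $\mathcal U$ to $L^2$, and $\ell$ is a bounded linear functional. Plates are the case $b=c=0$.

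## 3 The Single Load Problem

We collect the material and the strains in two block diagonal $5\times5$ matrices,

$$
M=\begin{pmatrix}tC&0\\0&\frac t2D\end{pmatrix},\qquad
G(v)=\begin{pmatrix}\frac12\gamma\gamma^\top+\frac{t^2}{24}\chi\chi^\top&0\\0&\zeta\zeta^\top\end{pmatrix}.\tag{4}
$$

This scaling is taken from [9, (53), (54)]. We identify $(C,D)$ with $M$. The field $G(v)$ is positive semidefinite and integrable. Pointwise statements are understood almost everywhere. Define

$$
\begin{aligned}
\tilde{\mathcal C}&=\{M\text{ as in (4)}\mid C,D\in L^\infty,\ C\succeq0,\ D\succeq0\},\\
\mathcal C&=\Big\{M\in\tilde{\mathcal C}\ \Big|\ \int_\omega\operatorname{tr}M\,dS\le V,\quad\rho^-\le\operatorname{tr}M\le\rho^+\Big\}.
\end{aligned}\tag{5}
$$

In [9] the constants are required, informally, to be sensibly chosen. We assume precisely

$$
0\le\rho^-\le\rho^+<\infty,\qquad\rho^-|\omega|<V<\infty .\tag{6}
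$$

For $\rho^-=0$, the case written out in [9], the condition on the volume is just $V>0$. The remaining values of $V$ are discussed in Section 5.2.

The negative of the energy (3) is

$$
J(M,v)=\ell(v)-\int_\omega\langle M,G(v)\rangle\,dS,\tag{7}
$$

and the single load problem [9, (22)] reads

$$
\min_{M\in\mathcal C}\operatorname{comp}(M),\qquad\operatorname{comp}(M)=\sup_{v\in\mathcal U}J(M,v).\tag{8}
$$

As in [9], a solution of (8) is a saddle-point of $J$ on $\mathcal C\times\mathcal U$. We use the definition in the following form: $(p^*,q^*)\in\mathcal A\times\mathcal B$ is a saddle-point of a real function $F$ if

$$
F(p^*,q)\le F(p,q^*)\qquad\text{for all }p\in\mathcal A,\ q\in\mathcal B.\tag{9}
$$

Setting $p=p^*$ or $q=q^*$ recovers the usual pair of inequalities.

For existence, and only there, we need the ellipticity of the model:

$$
\int_\omega\operatorname{tr}G(v)\,dS\ge\kappa\|v\|_{H^1}^2\qquad\text{for some }\kappa>0\text{ and all }v\in\mathcal U.\tag{10}
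$$

This is the Korn-type inequality for clamped shells that [9] takes from [4].

**Theorem 1** (cf. [9, Theorem 1])**.** *Assume (6), (10) and $\rho^+>0$. Then $J$ has a saddle-point on $\mathcal C\times\mathcal U$.*

*Proof.* We use a standard regularization; compare [7, Chapter VI]. The set $\mathcal C$ contains $M_0=\frac15\min\{\rho^+,V/|\omega|\}E_5$. It is convex, bounded and weak\* closed in $L^\infty$, hence weak\* sequentially compact.

In the inner product of $\mathcal U$ write $J(M,v)=(w,v)-\frac12(A_Mv,v)$. The operator $A_M$ is bounded, self-adjoint, positive semidefinite and linear in $M$. For $\varepsilon>0$ let

$$
\phi_\varepsilon(M)=\max_{v\in\mathcal U}\Big(J(M,v)-\frac\varepsilon2\|v\|^2\Big)=\frac12\big(w,(A_M+\varepsilon I)^{-1}w\big).
$$

As a supremum of weak\* continuous functions, $\phi_\varepsilon$ attains its minimum on $\mathcal C$ at some $M_\varepsilon$. Let $v_\varepsilon=(A_{M_\varepsilon}+\varepsilon I)^{-1}w$ be the corresponding maximizer. For $M\in\mathcal C$, the derivative of $\phi_\varepsilon$ at $M_\varepsilon$ in the direction $M-M_\varepsilon$ is nonnegative and equals

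$$
-\tfrac12\big((A_M-A_{M_\varepsilon})v_\varepsilon,v_\varepsilon\big)=J(M,v_\varepsilon)-J(M_\varepsilon,v_\varepsilon).
$$

Hence

$$
J(M_\varepsilon,v)-\frac\varepsilon2\|v\|^2\le J(M_\varepsilon,v_\varepsilon)\le J(M,v_\varepsilon)\qquad\text{for all }M\in\mathcal C,\ v\in\mathcal U.\tag{11}
$$

Taking $v=0$ and $M=M_0$ and using (10), we see that $v_\varepsilon$ is bounded. Along a sequence $\varepsilon\to0$ we therefore have $v_\varepsilon\to v^*$ weakly and $M_\varepsilon\to M^*\in\mathcal C$ weak\*. Since $J(M,\cdot)$ is concave and continuous, it is weakly upper semicontinuous. Thus (11) gives $J(M^*,v)\le J(M,v^*)$. $\square$

## 4 The Primal Problem

Let $\mathcal L$ be the set of triples $y=(\alpha,\beta_u,\beta_l)\in\mathbb R\times L^1(\omega)\times L^1(\omega)$ with nonnegative entries, and put $\sigma(y)=\alpha+\beta_u-\beta_l$. The primal problem is

$$
\begin{aligned}
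\max_{(v,y)\in\mathcal U\times\mathcal L}\quad&P(v,y):=\ell(v)-\alpha V-\rho^+\int_\omega\beta_u\,dS+\rho^-\int_\omega\beta_l\,dS\\
\text{subject to}\quad&\tfrac t2\gamma\gamma^\top+\tfrac{t^3}{24}\chi\chi^\top-t\,\sigma(y)E_3\preceq0,\\
&\tfrac t2\zeta\zeta^\top-\tfrac t2\,\sigma(y)E_2\preceq0.
\end{aligned}\tag{12}
$$

For $\rho^-=0$ this is [9, (26)]. Together the two constraints say that $G(v)\preceq\sigma(y)E_5$. Attaching the multipliers $C$ and $D$ to them gives the Lagrange function

$$
L(M,v,y)=P(v,y)+\int_\omega\langle M,\sigma(y)E_5-G(v)\rangle\,dS,\tag{13}
$$

which is finite on $\tilde{\mathcal C}\times(\mathcal U\times\mathcal L)$. The Lagrange dual problem is to minimize $\sup_{v,y}L(M,v,y)$ over $M\in\tilde{\mathcal C}$.

**Theorem 2** (Gaile [9, Theorem 2])**.** *Assume (6). Then problem (8) is equivalent to the Lagrange dual of (12), in the following sense.*

*(a) The dual objective $\sup_{v,y}L(M,v,y)$ equals $\operatorname{comp}(M)$ on $\mathcal C$ and $+\infty$ on $\tilde{\mathcal C}\setminus\mathcal C$.*

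*(b) If $(M^*,(v^*,y^*))$ is a saddle-point of $L$ on $\tilde{\mathcal C}\times(\mathcal U\times\mathcal L)$, then $(M^*,v^*)$ is a saddle-point of $J$ on $\mathcal C\times\mathcal U$.*

*(c) Every saddle-point $(M^*,v^*)$ of $J$ extends to a saddle-point $(M^*,(v^*,y^*))$ of $L$. Moreover $(v^*,y^*)$ solves (12), and $P(v^*,y^*)=J(M^*,v^*)$.*

*Proof.* Since $\langle M,E_5\rangle=\operatorname{tr}M$, regrouping (13) gives

$$
\begin{aligned}
L(M,v,y)=J(M,v)&-\alpha\Big(V-\int_\omega\operatorname{tr}M\,dS\Big)\\
&-\int_\omega\beta_u(\rho^+-\operatorname{tr}M)\,dS-\int_\omega\beta_l(\operatorname{tr}M-\rho^-)\,dS .
\end{aligned}\tag{14}
$$

If $M\in\mathcal C$, the three subtracted terms are nonnegative, and they vanish for $y=0$. If $M$ violates the volume bound, let $\alpha\to\infty$. If it violates a box constraint, take for $\beta_u$ or $\beta_l$ a large multiple of the characteristic function of the set where this happens. Therefore

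$$
\sup_{y\in\mathcal L}L(M,v,y)=\begin{cases}J(M,v)&\text{if }M\in\mathcal C,\\+\infty&\text{if }M\in\tilde{\mathcal C}\setminus\mathcal C.\end{cases}\tag{15}
$$

Taking the supremum over $v$ proves (a).

For (b), take the supremum over $y$ in $L(M^*,v,y)\le L(M,v^*,y^*)$. The right-hand side is finite, so (15) yields $M^*\in\mathcal C$ and

$$
J(M^*,v)\le L(M,v^*,y^*)\le J(M,v^*)\qquad\text{for all }M\in\mathcal C,\ v\in\mathcal U.
$$

For (c) we use the following lemma, which is proved by an explicit construction in Appendix A.

**Lemma 1.** *Assume (6). For every $v\in\mathcal U$ there are $y\in\mathcal L$ and $\hat M\in\mathcal C$ such that $(v,y)$ is feasible for (12) and $P(v,y)=J(\hat M,v)$.*

Apply the lemma to $v^*$ to obtain $y^*$ and $\hat M$. For all $M\in\tilde{\mathcal C}$ and $(v,y)\in\mathcal U\times\mathcal L$,

$$
L(M^*,v,y)\ \le\ J(M^*,v)\ \le\ J(\hat M,v^*)\ =\ P(v^*,y^*)\ \le\ L(M,v^*,y^*).\tag{16}
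$$

The first inequality is (15), and the second is the saddle-point property of $(M^*,v^*)$. The last follows from (13) and feasibility, because positive semidefinite matrices have a nonnegative inner product. By (9), $(M^*,(v^*,y^*))$ is a saddle-point of $L$.

In the same way every feasible $(v,y)$ satisfies $P(v,y)\le L(M^*,v,y)$, so (16) shows that $(v^*,y^*)$ solves (12). At $(M,v,y)=(M^*,v^*,y^*)$ the two ends of (16) coincide, which gives $P(v^*,y^*)=J(M^*,v^*)$. $\square$

In particular, under the hypotheses of Theorem 1 both (8) and (12) have solutions, and their optimal values agree.

## 5 Discretization and a Limiting Case

### 5.1 Discretization

Replace $\mathcal U$ by a finite element subspace, and let $t$, $M$, $\beta_u$ and $\beta_l$ be constant on each element. In (7) and (13) one may then replace $G(v)$ by its elementwise mean $\bar G(v)$, and the discrete constraint is $\bar G(v)\preceq\sigma(y)E_5$.

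Appendix A uses only that $G(v)$ is integrable, block diagonal and positive semidefinite. Applied to $\bar G(v)$ it produces elementwise constant fields. Hence Theorem 2 holds for the discrete problem with the same proof. The multiplier $\alpha$ is found by sorting the elements by the largest eigenvalue of $\bar G(v^*)$.

### 5.2 Example

If $V<\rho^-|\omega|$, then $\mathcal C$ is empty. If $V=\rho^-|\omega|$ and $\rho^-=\rho^+$, our proof works with $\alpha=0$. In the remaining case part (c) of Theorem 2 can fail.

**Example 1.** Let $V=\rho^-|\omega|$ and $0\le\rho^-<\rho^+$. Take a flat unit disc with $t=1$, clamped along its whole boundary. Choose a compactly supported $\varphi\in H^2(\omega)$ with unbounded $\partial_1\varphi$, for instance one equal to $x_1\log\log(1/|x|)$ near the origin.

For $v^*=((\varphi,0,0),0)$ only the membrane strain $\gamma^*$ is nonzero. The largest eigenvalue $\lambda=\frac12|\gamma^*|^2$ of $G(v^*)$ is unbounded. Let $n=\gamma^*/|\gamma^*|$, with a fixed unit vector where $\gamma^*=0$, and set

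$$
N=\begin{pmatrix}nn^\top&0\\0&0\end{pmatrix},\qquad M^*=\rho^-N,\qquad f_\mu=-\rho^-\sum_{\nu=1}^2\partial_\nu\gamma^*_{\mu\nu}\in L^2(\omega),\qquad f_3=0 .
$$

Since $C^*\gamma^*=\rho^-\gamma^*$, integration by parts shows that $v^*$ is a critical point, and hence a maximizer, of the concave function $J(M^*,\cdot)$. Every $M\in\mathcal C$ has trace $\rho^-$, so

$$
\langle M,G(v^*)\rangle\le\rho^-\lambda=\langle M^*,G(v^*)\rangle .
$$

Thus $(M^*,v^*)$ is a saddle-point of $J$.

Suppose that some $y^*$ extends it to a saddle-point of $L$. As $y^*$ maximizes $L(M^*,v^*,\cdot)$, (14) forces $\beta_u^*=0$, and so $\sigma(y^*)\le\alpha^*$. The set $\{\lambda>\alpha^*\}$ has positive area. Let $M_k=kN$ on this set and $M_k=0$ elsewhere. Then (13) gives $L(M_k,v^*,y^*)\to-\infty$ as $k\to\infty$, a contradiction.

## A Proof of Lemma 1

*Proof.* Write $G=G(v)$ and let $\lambda(x)$ be the largest eigenvalue of $G(x)$. It is measurable and satisfies $0\le\lambda\le\operatorname{tr}G$, so $\lambda\in L^1(\omega)$.

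*Direction.* Define pointwise

$$
Q=\lim_{k\to\infty}\frac{(E_5+G)^k}{\operatorname{tr}\big((E_5+G)^k\big)} .
$$

Diagonalizing $G(x)$ shows that the limit exists: it is the orthogonal projector onto the eigenspace of $\lambda(x)$, divided by its rank. Hence $Q\succeq0$, $\operatorname{tr}Q=1$ and $\langle Q,G\rangle=\lambda$. By its defining formula, $Q$ is measurable and block diagonal.

*Density.* The function

$$
m(a)=\rho^-|\omega|+(\rho^+-\rho^-)\,|\{\lambda>a\}|
$$

is nonincreasing and right-continuous, and it tends to $\rho^-|\omega|<V$ as $a\to\infty$. So there is a least $\alpha\ge0$ with $m(\alpha)\le V$. For a constant $r\in[\rho^-,\rho^+]$ put

$$
\rho=\rho^+\ \text{ on }\{\lambda>\alpha\},\qquad\rho=r\ \text{ on }\{\lambda=\alpha\},\qquad\rho=\rho^-\ \text{ on }\{\lambda<\alpha\}.
$$

As $r$ runs from $\rho^-$ to $\rho^+$, the integral $\int_\omega\rho\,dS$ runs continuously from $m(\alpha)$ to the left limit $m(\alpha-)$. If $\alpha=0$, take $r=\rho^-$, so that $\int_\omega\rho\,dS\le V$. If $\alpha>0$, minimality gives $m(\alpha-)\ge V$, and we choose $r$ with $\int_\omega\rho\,dS=V$.

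*Conclusion.* With $s_+=\max\{s,0\}$ set

$$
\hat M=\rho\,Q\in\mathcal C,\qquad y=\big(\alpha,\ (\lambda-\alpha)_+,\ (\alpha-\lambda)_+\big)\in\mathcal L .
$$

Then $\sigma(y)=\lambda$, so $(v,y)$ is feasible. Since $\langle Q,\lambda E_5-G\rangle=0$, (13) gives $L(\hat M,v,y)=P(v,y)$. By the choice of $\rho=\operatorname{tr}\hat M$, each of the three subtracted terms in (14) vanishes, so also $L(\hat M,v,y)=J(\hat M,v)$. $\square$

## References

[1] A. Ben-Tal, M. Kočvara, A. Nemirovski, and J. Zowe. Free material design via semidefinite programming: The multiload case with contact conditions. *SIAM J. Optim.*, 9(4):813–832, 1999.

[2] M. P. Bendsøe and A. R. Díaz. Optimization of material properties for Mindlin plate design. *Structural Optimization*, 6:268–270, 1993.

[3] M. P. Bendsøe, J. M. Guedes, R. B. Haber, P. Pedersen, and J. E. Taylor. An analytical model to predict optimal material properties in the context of optimal structural design. *J. Appl. Mech.*, 61:930–937, 1994.

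[4] A. Blouza and H. Le Dret. Naghdi's shell model: Existence, uniqueness and continuous dependence on the midsurface. *Journal of Elasticity*, 64:199–216, 2001.

[5] K. Bołbotowski and T. Lewiński. Setting the Free Material Design problem through the methods of optimal mass distribution. arXiv:2004.11084, 2020.

[6] J. Céa and K. Malanowski. An example of a max-min problem in partial differential equations. *SIAM J. Control*, 8(3):305–316, 1970.

[7] I. Ekeland and R. Temam. *Convex Analysis and Variational Problems*. North Holland, Amsterdam, 1976.

[8] A. Evgrafov. Free-material optimization in a peridynamic world. arXiv:2610.19776, 2026.

[9] S. Gaile. Free Material Optimization for plates and shells: the single load case. PLATO-N Public Report PU-R-4-2008, 2008.

[10] S. Gaile, G. Leugering, and M. Stingl. Free material optimization for plates and shells. In *Proceedings of the 23rd IFIP TC 7 Conference on System Modelling and Optimization*, pages 239–250. Springer, 2009.

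[11] E. H. Lieb and M. Loss. *Analysis*. Second edition, American Mathematical Society, Providence, 2001.

[12] P. M. Naghdi. The theory of shells and plates. In *Handbuch der Physik VIa/2*, pages 425–640. Springer, 1972.

[13] R. T. Rockafellar and S. Uryasev. Conditional value-at-risk for general loss distributions. *Journal of Banking and Finance*, 26(7):1443–1471, 2002.

[14] R. Werner. *Free Material Optimization – Mathematical Analysis and Numerical Solution*. PhD thesis, Universität Erlangen-Nürnberg, 2001.
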